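\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{Algebraic relaxation and finite-size Lifshitz tails in hierarchical modular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Villegas, Moretti and Mu\~noz reported that identical Kuramoto oscillators on random hierarchical modular networks approach coherence as $e^{-\sqrt{8kt}}$, and attributed this to a Lifshitz tail in the Laplacian spectrum. We determine the relaxation law of their model, in which a fixed number $\alpha$ of random links joins each pair of sibling moduli. We treat the full nonlinear dynamics, started from independent uniform phases in an arc shorter than $\pi/2$ and averaged over networks of large size $N$. Our upper and lower bounds differ only in their constants. For every $\alpha$ there is a spectral dimension $d_s<2$ such that the decay is the power law $t^{-d_s/2}$ up to time $N^{2/d_s}$. In particular, no Lifshitz tail survives as $N\to\infty$. A stretched exponential appears only between the times $N^{2/d_s}$ and $N^3$, and is produced by rare networks. Its exponent obeys the exact relation $1/\beta+2/d_s=3$, so $\beta>1/2$ for every $\alpha$. For $\alpha=1$ we find $d_s=2\ln2/\ln3$ and $\beta=\ln 2/\ln(8/3)$, while $\beta=1/2+(1+o(1))/(12\alpha\ln2)$ as $\alpha\to\infty$. The square-root exponent is thus a sharp limit for this family, and no member attains it.
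\end{abstract}

Anatomical brain networks consist of densely wired moduli, grouped into larger and looser ones over several scales \cite{Meunier}. Hierarchical modular networks (HMNs) are random graphs designed to isolate the dynamical effects of this architecture \cite{MM}. Villegas, Moretti and Mu\~noz \cite{VMM} used them to explain the slow synchronization that they observed on the human connectome. For identical oscillators,
\begin{equation}\label{kur}
\dot\theta_i=k\sum_{j=1}^N W_{ij}\sin(\theta_j-\theta_i),
\end{equation}
they studied the activity $\rho(t)$, the mean of $1-R(t)$ with $R=|N^{-1}\sum_je^{\mathrm i\theta_j}|$. After linearization, $\rho$ is proportional to $N^{-1}\sum_{i\ge2}e^{-2k\lambda_it}$, where $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ are the eigenvalues of the Laplacian $L$. They took the density of states as $N\to\infty$ to be a Lifshitz tail $e^{-1/\lambda^a}$, with the fitted value $a\approx1$ of \cite{MM}. This gave $\rho\sim e^{-\sqrt{8kt}}$, in agreement with an average over $10^6$ networks of $4096$ nodes.

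Later numerical studies have produced two conflicting pictures. Esfandiary \emph{et al.} \cite{Esf} concluded that HMNs have Lifshitz tails and no spectral dimension, and introduced a ``Lifshitz dimension'' $d_L=2a$ in its place. Poggialini \emph{et al.} \cite{Pog} found instead a spectral dimension between $1.25$ and $2$. We know of no proof of either picture.

The closest rigorous results concern a different model, critical long-range percolation on the line. Ding, Fan and Huang \cite{DFH} proved that its mean resistance is multiplicative across scales up to constants, and hence grows with an exponent $\delta$. Fan and Huang \cite{FH} deduced that its spectral dimension is $2/(1+\delta)$, and heat-kernel fluctuations are studied in \cite{FHK}. B\"aumler \cite{Bau} related the upper tail of its graph distances to their growth exponent. B\"aumler and Hutchcroft \cite{BH} established growth exponents for a wide class of translation-invariant models, which does not include HMNs.

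Here we prove that the HMNs of \cite{VMM} have both a spectral dimension and a Lifshitz exponent. The two describe different ranges of the spectrum, and each determines the other. We then carry these estimates over to Eq.~(\ref{kur}) without linearizing it.

\section*{Results}

\subsection*{The relaxation law}

Fix integers $\alpha,M\ge1$, and let $G_0$ be the complete graph on $M$ nodes. To build $G_{l+1}$, take two independent copies of $G_l$ and join them by $\alpha$ links, whose endpoints are independent and uniform in the two copies. The HMN is $G_s$, with $N=M2^s$ nodes. The copies of $G_l$ inside it are its \emph{moduli of level $l$}. Repeated links count with multiplicity in $W_{ij}$. Merging them changes each eigenvalue by a factor of at most $\alpha$, and so affects no exponent below.

We rescale time so that $k=1$. The initial phases are independent and uniform on $[-w,w]$, where $0<w<\pi/4$ is fixed. We write $\rho_G(t)$ for the mean of $1-R(t)$ on a given network $G$, and $\rho(t)=\E\rho_{G_s}(t)$. Unless stated otherwise, $c$, $C$ and $s_0$ are positive constants that depend only on $\alpha,M,w$ and may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

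\begin{theorem}\label{main}
For every $\alpha\ge1$ there is an exponent $\delta=\delta(\alpha)$, independent of $M$ and $w$, with
\begin{equation}\label{delta}
0<\delta\le\log_2\Big(1+\frac1{2\alpha}\Big),\qquad
\delta(1)=\log_2\frac32,\qquad
\lim_{\alpha\to\infty}\alpha\,\delta(\alpha)=\frac1{3\ln2},
\end{equation}
for which the following holds. Put
\[
d_s=\frac2{1+\delta},\quad a=\frac1{1-\delta},\quad \beta=\frac1{2-\delta},\quad
\tau=N^{1+\delta},\quad \Phi(t)=\Big(\frac t\tau\Big)^{\beta}+\frac t{N^2}.
\]
Then, for all $s\ge s_0$ and all $t\ge1$,
\begin{equation}\label{law}
c\,t^{-d_s/2}e^{-C\Phi(t)}\le\rho(t)\le C\,t^{-d_s/2}e^{-c\Phi(t)}.
\end{equation}
\end{theorem}

The decay is therefore algebraic, and slower than $1/t$, for $1\le t\le\tau$. It is a stretched exponential for $\tau\le t\le N^3$, and a simple exponential afterwards. Only the first regime remains when $N\to\infty$ at fixed $t$. Eliminating $\delta$ gives
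\begin{equation}\label{rel}
\frac1\beta+\frac2{d_s}=3,\qquad 2a=\frac{d_s}{d_s-1}.
\end{equation}
Equation~(\ref{delta}) yields the following values. The middle row has the value of $\alpha$ quoted in Fig.~4 of \cite{VMM}.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
$\alpha$ & $d_s$ & $a$ & $\beta$\\ \hline
$1$ & $1.2618\ldots$ & $2.4094\ldots$ & $0.7066\ldots$\\
$4$ & in $(1.70,\,2)$ & in $(1,\,1.21)$ & in $(0.5,\,0.547)$\\
$\to\infty$ & $2-\frac{2+o(1)}{3\alpha\ln2}$ & $1+\frac{1+o(1)}{3\alpha\ln2}$ & $\frac12+\frac{1+o(1)}{12\alpha\ln2}$\\ \hline
\end{tabular}
\end{center}

\subsection*{The lower edge of the spectrum}

Let $\mathcal N(\lambda)=\#\{i\ge2:\lambda_i\le\lambda\}$ and $\nu(\lambda)=\E\mathcal N(\lambda)$.

\begin{theorem}\label{spec}
Let $s\ge s_0$. For $1/\tau\le\lambda\le1$,
\begin{equation}\label{bulk}
\nu(\lambda)\asymp N\lambda^{d_s/2}.
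\end{equation}
There is a constant $C_1$ such that, for $C_1N^{-2}\le\lambda\le1/\tau$,
\begin{equation}\label{tail}
e^{-C(\lambda\tau)^{-a}}\le\PP(\lambda_2\le\lambda)\le\nu(\lambda)\le Ce^{-c(\lambda\tau)^{-a}}.
\end{equation}
In every realization, $\lambda_2\ge2N^{-2}$.
\end{theorem}

The Lifshitz tail (\ref{tail}) contains a bounded number of eigenvalues per network on average. It is the large-deviation tail of the spectral gap, and its exponent has a simple origin. With probability at least $e^{-Cn}$, the $n$ moduli of size $N/n$ are wired in a chain. Their resistances, each of order $(N/n)^\delta$, then add in series. This multiplies the relaxation time by $n^{1-\delta}$, which gives $a=1/(1-\delta)$. The upper bound in (\ref{tail}) shows that no other arrangement does better.

The same balance underlies Fisher's relation for stretched polymers \cite{Fisher} and the distance tails in \cite{Bau}. For $\alpha=M=1$ the distance between two random nodes is described by a branching process, where tail exponents of this form go back to Harris \cite{Harris}.

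\subsection*{The resistance exponent}

Regard each link as a unit resistor. Let $\mathcal R(x,y)$ be the effective resistance between two independent uniform nodes of $G_s$, and put $X_s=1+\mathcal R(x,y)$. The next theorem defines $\delta$.

\begin{theorem}\label{res}
There is $\delta=\delta(\alpha)$ satisfying (\ref{delta}) such that $\E X_s\asymp N^\delta$ for every $M$.
\end{theorem}

As in \cite{DFH}, we prove submultiplicativity by lifting flows and then prove the reverse inequality. The reverse inequality is the harder one, because the current might concentrate on moduli with unusually many external links. In \cite{DFH} exceptional blocks are handled by a multiscale covering. We use a short resampling argument instead (Lemma~\ref{hubs}), which also gives the sharp lower bound on $\delta$ at large $\alpha$.

\subsection*{Nonlinear relaxation on an arbitrary network}

The last ingredient does not use the hierarchy. Let $L^+$ be the pseudoinverse of $L$, and put $T=\tr L^+=\sum_{i\ge2}1/\lambda_i$ and $\kappa=\cos2w>0$.

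\begin{theorem}\label{nonlin}
Let $G$ be any finite connected network with $N\ge2$ and initial phases as above. For $t>0$, with constants depending only on $w$,
\begin{equation}\label{comp}
c\,\mathcal N\Big(\frac1{4t}\Big)\le N\rho_G(t)\le C\sum_{i\ge2}e^{-2\kappa\lambda_it}.
\end{equation}
If $\lambda_2\le\lambda$ and $T\le K/\lambda$, then also, with constants depending only on $w$ and $K$,
\begin{equation}\label{late}
N\rho_G(t)\ge ce^{-C\lambda t}\qquad(t\ge0).
\end{equation}
\end{theorem}

\section*{Discussion}

Theorem~\ref{main} shows how much of the law $e^{-\sqrt{8kt}}$ can be retained. No stretched exponential with size-independent constants bounds $\rho$ from above, whatever the values of $\alpha$ and $M$. On the size-dependent time scale $\tau$ a stretched exponential does hold, and $1/2$ is the unattained infimum of its exponent. For $\alpha=4$ the exponent is within $0.047$ of $1/2$, which is consistent with the good fit in \cite{VMM}. Our constants are not optimized, so we make no quantitative prediction at $N=4096$.

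The stretched exponential is a property of the ensemble. By Eqs.~(\ref{Ttail}) and (\ref{single}) below, with probability at least $1-Ce^{-cr^a}$ a single network satisfies
\[
\rho_G(t)\le CN^{-1}e^{-\kappa t/(r\tau)}\qquad\text{for all }t\ge r\tau .
\]
A typical network thus relaxes exponentially once $t$ exceeds a multiple of $\tau$. A similar difference between one network and an ensemble was seen numerically for the contact process on random hierarchical trees \cite{Odor}.

Our range $2\ln2/\ln3\le d_s<2$ agrees with the interval measured in \cite{Pog}. Equation~(\ref{rel}) shows that, in the present model, the Lifshitz dimension $2a$ is determined by $d_s$. The exponents of \cite{Esf} were fitted for the normalized Laplacian of a related ensemble and increase with $\alpha$, and we do not claim to reproduce them. In the present model the lower bound in (\ref{bulk}) does apply to the normalized Laplacian, whose eigenvalues are no larger than those of $L$.

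We have not treated unequal frequencies, initial phases spread over the whole circle, or the empirical connectome. The exact value of $\delta(\alpha)$ for $\alpha\ge2$ remains open.

\section*{Methods}

\subsection*{Electrical notation and coarse graining}

We use the principles of Thomson, Dirichlet and Rayleigh \cite{LP}. Since $L^+\mathbf 1=0$ and $\mathcal R(x,y)=L^+_{xx}+L^+_{yy}-2L^+_{xy}\le N$,
\begin{equation}\label{kirch}
T=\tfrac N2\,\E[X_s-1\mid G_s]\le\tfrac12N^2 .
\end{equation}

Cut each link between different basal moduli at its midpoint, into two \emph{stubs} of resistance $1/2$. To measure $X_s$, attach two more such stubs, the \emph{leads}, at $x$ and $y$. Then $X_s$ is the resistance between the free ends of the leads. With $\mathcal E$ the Dirichlet energy,
\begin{equation}\label{dual}
X_s=\max_\phi\big[\,2(\phi_{\rm in}-\phi_{\rm out})-\mathcal E(\phi)\,\big].
\end{equation}

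The \emph{ports} of a modulus $B$ are the stubs attached to it that are not part of its internal links. Let $p_B$ be their number, leads included. Let $\mathcal F_B$ record all the random data except the internal links of $B$ and the positions of its ports within $B$. Given $\mathcal F_B$, the modulus is a fresh HMN whose ports sit at independent uniform nodes. In particular, each half of $B$ has $\alpha+\mathrm{Bin}(p_B,1/2)$ ports.

Write $H_j$ for the network with $M=1$ and $j$ levels, and $u_j$ for the mean of $X_j$ in $H_j$. Thus $u_0=1$ and $u_1=1+1/(2\alpha)\le3/2$. Contracting the level-$l$ moduli of $G_{l+j}$ gives a copy of $H_j$, the \emph{coarse network}. Given the coarse network and its leads, these moduli are independent copies of $G_l$ with independent uniform port positions.

For the unit current in $H_j$, let $f_h$ be the current leaving a node through the stub $h$. Put $S_v=\frac12\sum_{h\text{ at }v}f_h^2$. Then $\sum_{h\text{ at }v}f_h=0$ and $\sum_vS_v=X_j$.

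\begin{lemma}\label{sub}
We have $u_{l+j}\le u_lu_j$. For every $M$, $u_s\le\E X_s\le\frac32u_s$.
\end{lemma}

\begin{proof}
Lift the coarse current to $G_{l+j}$, routing it optimally inside each level-$l$ modulus. If the ports of the modulus $v$ sit at the nodes $x_h$, the energy inside it is $\sum_{h,h'}f_hf_{h'}(L_v^+)_{x_hx_{h'}}$. The terms with $h\ne h'$ have conditional mean zero, so the conditional mean energy is $S_v(\E X_l-1)$. Adding the energy $S_v$ of the ports and summing gives $\E X_{l+j}\le u_j\E X_l$. Take $M=1$ for the first claim. For the second, take $l=0$ and note that $\E X_0=1+2(M-1)/M^2\le3/2$. The lower bound holds because contraction lowers resistances.
\end{proof}

\subsection*{The current avoids nodes of high degree}

\begin{lemma}\label{hubs}
There is $D_*=D_*(\alpha)$, with $D_*/\alpha\to2$ as $\alpha\to\infty$, such that $\E\sum_vp_vS_v\le D_*u_j$ in $H_j$ for every $j$.
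\end{lemma}

\begin{proof}
Put $D=2\alpha+20\alpha^{2/3}$ and $\epsilon=e^{-(D-2\alpha)^2/(2D)}\le e^{-9\alpha^{1/3}}$. Call a modulus $B$ of level $m\ge1$ \emph{crowded} if $p_B\le D$ and, for some $v\in B$, the moduli of levels $0,\dots,m-1$ containing $v$ all have more than $D$ ports.

Suppose $p_v>D$. The whole network has two ports, so there is a smallest modulus $B\ni v$ with $p_B\le D$. It is crowded, and $p_v\le D+\alpha m$, where $m$ is its level. With $S_B=\sum_{v\in B}S_v$, it follows that
\begin{equation}\label{crowd}
\sum_vp_vS_v\le DX_j+\sum_{m\ge1}\alpha m\sum_{B\text{ of level }m}S_B\,\mathbf 1\{B\text{ crowded}\}.
\end{equation}
Fix $B$ of level $m$ and condition on $\mathcal F_B$, with $p_B\le D$.

We first bound the probability of crowding. Let $\vartheta=2-4\alpha/D\in(0,2)$ and $p'=\alpha+\mathrm{Bin}(p,1/2)$. Hoeffding's lemma gives
\[
\E e^{\vartheta p'}\le e^{\vartheta\alpha+p(\vartheta/2+\vartheta^2/8)}\le\epsilon\,e^{\vartheta\max(p,D)}.
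\]
Apply this $m$ times along the moduli containing a given $v\in B$. On the event that all $m$ port numbers exceed $D$, the expectation of $e^{\vartheta p_v}$ is at most $\epsilon^me^{\vartheta D}$. That event therefore has probability at most $\epsilon^m$, and $B$ is crowded with probability at most $(2\epsilon)^m$.

We next bound the effect on $S_B$ of resampling the inside of $B$. For a vector $f$ of port currents with zero sum, let $Q(f)$ be the least energy in $B$ and its ports of a flow with these currents. This is a quadratic form, and we write $Q(\cdot,\cdot)$ for its bilinear form. Routing along a spanning tree puts at most $\|f\|_1/2$ on each link. Hence
\[
\tfrac12|f|^2\le Q(f)\le\tfrac12|f|^2+2^m\tfrac D4|f|^2\le\tfrac K2|f|^2,\qquad K=2^mD .
\]
Any two configurations inside $B$ thus have forms with $Q\le KQ'$ and $Q'\le KQ$.

The actual port currents $f$ and $f'$ minimize $F+Q$ and $F+Q'$ over the same affine set, where the convex function $F$ is the least energy outside $B$. Optimality and convexity give
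\[
F(f')-F(f)+2Q(f,f'-f)\ge0,\qquad F(f)-F(f')+2Q'(f',f-f')\ge0 .
\]
Adding these and using the Cauchy--Schwarz inequality,
\[
Q(f)+Q'(f')\le Q(f,f')+Q'(f,f')\le2\sqrt{KQ(f)Q'(f')} .
\]
So $S_B=Q(f)\le4KQ'(f')$. Averaging over the second configuration gives $S_B\le4K\,\E[S_B\mid\mathcal F_B]$.

The two bounds together yield $\E[S_B;B\text{ crowded}]\le4D(4\epsilon)^m\E S_B$. At each level the $S_B$ sum to $X_j$. By (\ref{crowd}) we may take $D_*=D+4\alpha D\sum_mm(4\epsilon)^m$.
\end{proof}

\subsection*{Growth and upper tail of the resistance}

\begin{lemma}\label{grow}
For all $j$, $u_{j+1}\ge\gamma u_j$, where $\gamma=1+2/(4\alpha+D_*+3)$.
\end{lemma}

\begin{proof}
To obtain $H_{j+1}$ from $H_j$, split each node $v$ into two nodes $v_\pm$ joined by $\alpha$ links. Attach each old stub $h$ to one of them according to an independent fair sign $e_h$.

Let $\phi$ be the potential of the unit current in $H_j$. In (\ref{dual}), keep its values at the free ends of the leads and give $v_\pm$ the values $\phi(v)\pm g_v$, where
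\[
g_v=-\eta\sum_{h\text{ at }v}e_hf_h .
\]
The new links at $v$ have energy $4\alpha g_v^2$. An old link with stubs $h$ at $v$ and $h'$ at $v'$ has energy $(f_h+e_hg_v-e_{h'}g_{v'})^2$, where $f_{h'}=-f_h$. A lead has energy $2(f_h/2+e_hg_v)^2$.

Average over the signs. The mean of $e_hg_v$ is $-\eta f_h$, the mean of $g_v^2$ is $2\eta^2S_v$, and the variables at distinct nodes are independent. The mean energy is therefore at most
\[
X_j-4\eta X_j+2\eta^2\sum_v(4\alpha+p_v+2)S_v+2\eta^2X_j ,
\]
where the last term comes from the products $g_vg_{v'}$. Lemma~\ref{hubs} gives $u_{j+1}\ge u_j[1+4\eta-2\eta^2(4\alpha+D_*+3)]$. Take $\eta=1/(4\alpha+D_*+3)$.
\end{proof}

\begin{lemma}\label{mom}
For every $M$ there is $c_1>0$ such that $\E\exp(c_1X_{l+j}/u_l)\le2^{2^j}$ for all $l,j\ge0$.
\end{lemma}

\begin{proof}
If $x$ and $y$ lie in different halves of $G_{l+1}$, route the current through the first link between the halves. Otherwise route it inside their common half. In both cases $X_{l+1}$ is stochastically dominated by a sum of two independent copies of $X_l$. By iteration, it suffices to treat $j=0$.

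Let $\mu_n(l)=\E(X_l/u_l)^n$. Then $\mu_1(l)\le3/2$ and $\mu_n(0)\le2^n$, and Lemma~\ref{grow} gives
\begin{equation}\label{rec}
\mu_n(l+1)\le\gamma^{-n}\sum_{i=0}^n\binom ni\mu_i(l)\mu_{n-i}(l).
\end{equation}
Choose $n_0\ge2$ so that $\gamma^n\ge n+2$ for all $n\ge n_0$. For $0<i<n$, log-convexity of moments gives $\mu_i\mu_{n-i}\le\mu_1\mu_{n-1}\le\frac32\mu_n^{1-1/n}$. Hence
\[
\mu_{n_0}(l+1)\le\tfrac12\mu_{n_0}(l)+C\mu_{n_0}(l)^{1-1/n_0},
\]
and $\mu_{n_0}(l)$ is bounded in $l$. So there is $A\ge2$ with $\mu_n(l)\le A^nn!$ for all $n\le n_0$ and all $l$. This bound extends to $n>n_0$ by induction on $l$, since the right side of (\ref{rec}) is then at most $\gamma^{-n}(n+1)A^nn!$. Take $c_1=1/(2A)$.
\end{proof}

\subsection*{Resistive moduli and the lower tail}

Attach $2\alpha$ ports to $G_l$ at independent uniform nodes $x_1,\dots,x_\alpha,y_1,\dots,y_\alpha$. Identify the free ends of the first $\alpha$ ports, and likewise those of the last $\alpha$. Let $\Gamma_l$ be the resistance between the two resulting terminals.

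\begin{lemma}\label{cross}
There is $c_0\in(0,1)$ such that $\PP(\Gamma_l\ge c_0u_l)\ge c_0$ for all $l$ and $M$.
\end{lemma}

\begin{proof}
Contraction lowers $\Gamma_l$, so let $M=1$. Since $\Gamma_l\ge1/\alpha$, we may assume $u:=u_l\ge2$. We have $\Gamma_l\le1+\mathcal R(x_1,y_1)$, so $\E\Gamma_l^2\le Cu^2$ by Lemma~\ref{mom}. By the Paley--Zygmund inequality, it suffices to prove $\E\Gamma_l\ge cu$.

Given the network, let $\xi$ be a centered Gaussian vector with covariance $L^+$, independent of the ports. By the maximum principle, the unit current enters according to a probability vector $\pi$ on the $x_i$ and leaves according to a probability vector $\pi'$ on the $y_i$. Its energy inside the network is the variance of $(\pi-\pi')\cdot\xi$. Therefore
\begin{equation}\label{gauss}
\E\Gamma_l\ge\E\big(\min_i\xi_{x_i}-\max_i\xi_{y_i}\big)_+^2 .
\end{equation}

Let $\langle\cdot\rangle$ denote the average over nodes. Then $\langle\xi\rangle=0$ and $\E\langle\xi^2\rangle=(u-1)/2\in[u/4,u/2]$. By Jensen's inequality, $\E\langle\xi^4\rangle\le\E(\xi_x-\xi_y)^4\le3\E X_l^2\le Cu^2$. H\"older's inequality then gives $\E\langle|\xi|\rangle\ge c\sqrt u$. By the Paley--Zygmund and Markov inequalities, with probability at least $c$,
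\[
\langle\xi_+\rangle=\langle\xi_-\rangle\ge c\sqrt u\qquad\text{and}\qquad\langle\xi^2\rangle\le Cu .
\]
On this event, apply the Paley--Zygmund inequality over the nodes. It shows that $\xi\ge c\sqrt u$ on a fraction at least $c$ of them, and $\xi\le0$ on another such fraction. All $x_i$ fall in the first set and all $y_i$ in the second with probability at least $c^{2\alpha}$. Now use (\ref{gauss}).
\end{proof}

Call a level-$l$ modulus with two groups of $\alpha$ ports \emph{resistive} if the resistance between the groups is at least $c_0u_l$. Let $B$ have level $l+2$, let $B_1$ be one of its quarters, and let $B_2$ be the sibling of $B_1$. We call $B_1$ a \emph{pocket} if:
\begin{itemize}
\item[(i)] no port of $B$, except possibly the lead at $x$, is attached to $B_1\cup B_2$;
\item[(ii)] all $\alpha$ links between the halves of $B$ have an endpoint in $B_2$;
\item[(iii)] $B_2$ is resistive between these links and its $\alpha$ links to $B_1$.
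\end{itemize}
Suppose $B_1$ is either a fixed quarter or the quarter containing $x$. By Lemma~\ref{cross},
\begin{equation}\label{pocket}
\PP(B_1\text{ is a pocket}\mid\mathcal F_B)\ge c_02^{-p_B-\alpha}.
\end{equation}

We also use Kron reduction \cite{Kron}. Eliminating the nodes of a modulus $B$ gives an equivalent network on the free ends of its ports, with nonnegative conductances $c_{hh'}$ and the same effective resistances. A direct conductance cannot exceed the effective one, so
\begin{equation}\label{kron}
c_{hh'}\le\frac1{1+\mathcal R_B(x_h,x_{h'})} .
\end{equation}
If $B$ has level $l$ then, given the coarse network, the right side has the law of $1/X_l$.

\begin{lemma}\label{neg}
In $H_l$, the mean conductance $q_l=\E[1/X_l]$ satisfies $q_l\le C/u_l$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{tight}
\lim_{\eta\to0}\ \sup_l\ \PP(X_l<\eta u_l)=0 .
\end{equation}
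Fix $n$ and suppose $l\ge2n$. Let $B^i$ be the modulus of level $l-2i$ that contains $x$. For $0\le i<n$, say that trial $i$ succeeds if $B^{i+1}$ is a pocket. In that case the whole current crosses its resistive sibling, so Lemmas~\ref{sub} and~\ref{grow} give
\[
X_l\ge c_0u_{l-2n}\ge c_0(2/3)^{2n}u_l .
\]
For $l<2n$ the bound $X_l\ge c_0(2/3)^{2n}u_l$ holds trivially, since $X_l\ge1$.

The ports other than the lead at $x$ follow the recursion $p\mapsto\alpha+\mathrm{Bin}(p,1/2)$, so $\E p_{B^i}\le2\alpha+1$. By Markov's inequality, the probability that at least half of the trials have $p_{B^i}>K$ is at most $(4\alpha+2)/K$. The $\sigma$-fields $\mathcal F_{B^i}$ increase with $i$, and $\mathcal F_{B^i}$ determines $p_{B^i}$ and the outcomes of the earlier trials. By (\ref{pocket}), all trials fail with probability at most
\[
(4\alpha+2)/K+(1-c_02^{-K-\alpha})^{n/2}.
\]
Taking first $K$ and then $n$ large proves (\ref{tight}).

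Now apply Kron reduction to all level-$l$ moduli of $H_{l+m}$. Each has at most $b=\alpha m+2$ ports. Let $A_x$ and $A_y$ be the total conductances at the free ends of the two leads. Then $1/X_{l+m}\le\min(A_x,A_y)$. By (\ref{kron}), each of them has mean at most $bq_l$ given the coarse network.

The leads lie in the same modulus with probability $2^{-m}$. Otherwise $A_x$ and $A_y$ are conditionally independent, and we use $\min(A_x,A_y)\le K/u_l+A_x\mathbf 1\{A_y>K/u_l\}$. Thus
\[
q_{l+m}\le K/u_l+\big[\,b2^{-m}+b^2\,\PP(X_l<bu_l/K)\,\big]q_l .
\]
Multiply by $u_{l+m}\le(3/2)^mu_l$. Choose $m$ so that $b(3/4)^m\le1/4$, and then choose $K$ large using (\ref{tight}). This gives $u_{l+m}q_{l+m}\le C+\frac12u_lq_l$, so $u_lq_l$ is bounded.
\end{proof}

\subsection*{Existence and asymptotics of $\delta$}

\begin{proof}[Proof of Theorem~\ref{res}]
Apply Kron reduction to the level-$l$ moduli of $H_{l+j}$. Let $\phi$ be the potential of the coarse current. At the free end of a stub $h$ at $v$ it equals $\phi(v)-f_h/2$. By (\ref{kron}), its conditional mean energy in the reduced network is at most
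\[
q_l\sum_v\ \sum_{h<h'\text{ at }v}\frac{(f_h-f_{h'})^2}4=\frac{q_l}2\sum_vp_vS_v .
\]
Insert $\eta\phi$ in (\ref{dual}) with $\eta=2/(q_lD_*)$. Lemmas~\ref{hubs} and~\ref{neg} give
\[
u_{l+j}\ge\big(2\eta-\tfrac12\eta^2q_lD_*\big)u_j=\frac{2u_j}{q_lD_*}\ge c\,u_lu_j .
\]
So $u_s$ is submultiplicative and $cu_s$ is supermultiplicative. By Fekete's lemma there is $\delta$ with
\begin{equation}\label{power}
2^{\delta s}\le u_s\le C2^{\delta s}.
\end{equation}
Lemma~\ref{sub} now gives $\E X_s\asymp N^\delta$ for every $M$. Also $\log_2\gamma\le\delta\le\log_2u_1$, which is the first claim in (\ref{delta}). For $\alpha=1$ the network $H_s$ is a tree and $u_{s+1}=\frac12u_s+\frac12(2u_s)$, which gives the second.

Since $D_*/\alpha\to2$, the bound $\delta\ge\log_2\gamma$ gives $\liminf\alpha\delta\ge1/(3\ln2)$. For the converse, fix $j$ and let $\alpha\to\infty$. In $H_j$, the matrix $L/\alpha$ converges to the Laplacian with weight $4^{1-l}$ between nodes whose smallest common modulus has level $l$. Any fixed deviation has probability exponentially small in $\alpha$, and $\mathcal R\le2^j$ always. Hence the mean of $\alpha\mathcal R$ converges as well.

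Consider the function equal to $\pm1$ on the two halves of a level-$l$ modulus and to $0$ elsewhere. It is an eigenvector of the limiting Laplacian, with eigenvalue
\[
2^{2-l}+\sum_{i=l+1}^j2^{1-i}=2^{1-l}(3-2^{l-j}).
\]
There are $2^{j-l}$ such functions for each $l=1,\dots,j$, and together they span $\mathbf 1^\perp$. By (\ref{kirch}),
\[
\lim_{\alpha\to\infty}\alpha(u_j-1)=\sum_{l=1}^j\frac1{3-2^{l-j}}=\frac j3+O(1).
\]
By (\ref{power}), $\delta\le(u_j-1)/(j\ln2)$. Letting $j\to\infty$ gives $\limsup\alpha\delta\le1/(3\ln2)$.
\end{proof}

\subsection*{Lifshitz tail and density of states}

From now on ports do not include leads. We take $s_0\ge2$ large enough that $C_1N^{-2}\le1/\tau$, with $C_1$ as defined below.

\begin{proof}[Proof of Theorem~\ref{spec}]
The last claim follows from $\lambda_2\ge1/T$ and (\ref{kirch}).

\emph{Upper bound in (\ref{tail}).} By (\ref{kirch}), Jensen's inequality and Lemma~\ref{mom},
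\[
\E\exp\frac{2c_1T}{Nu_{s-j}}\le e^{2^j}\qquad(0\le j\le s).
\]
With (\ref{power}), this gives $\PP(T\ge r\tau)\le\exp(2^j-2c_2r2^{\delta j})$ for some $c_2>0$. For $c_2r\ge1$, take the largest $j\le s$ with $2^j\le(c_2r)^a$. The bound is then at most $e^{-2^j}$. If $j<s$, then $2^j\ge(c_2r)^a/2$. If $j=s$, the probability vanishes unless $r\tau\le N^2$, that is, unless $r^a\le M2^j$. Hence
\begin{equation}\label{Ttail}
\PP(T\ge r\tau)\le Ce^{-cr^a}\qquad(r>0).
\end{equation}
In particular $\E T^2\le C\tau^2$. Since $\mathcal N(\lambda)\le\lambda T\,\mathbf 1\{T\ge1/\lambda\}$, the Cauchy--Schwarz inequality gives the claim.

\emph{Lower bound in (\ref{tail}).} Let $2\le j\le s$, $l=s-j$ and $n=2^j$. Number the level-$l$ moduli $1,\dots,n$ from left to right. In every larger modulus, require that all $\alpha$ links between its halves join the last level-$l$ modulus of the left half to the first one of the right half. This has probability
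\[
\prod_{i=1}^j4^{-\alpha(i-1)2^{j-i}}\ge4^{-\alpha n}.
\]
The moduli then form a chain, with $\alpha$ links between neighbors. By Lemma~\ref{cross}, the moduli $2,\dots,n-1$ are all resistive with conditional probability at least $c_0^n$.

On this event, let $\psi=i$ at the midpoints of the links between the moduli $i$ and $i+1$, and extend $\psi$ harmonically to the nodes. Its energy is at most $n/(c_0u_l)$. By the maximum principle, $\psi\le n/4$ on the first quarter of the network and $\psi\ge3n/4$ on the last quarter. With $\bar\psi$ its mean over the nodes, $|\psi-\bar\psi|^2\ge Nn^2/64$. Therefore
\[
\lambda_2\le\frac{64}{c_0Nnu_l}\le\frac{64M^\delta}{c_0}\,\frac{n^{-1/a}}\tau
\]
with probability at least $e^{-Cn}$. For $j=s$ the right side equals $C_1N^{-2}$, where $C_1=64M/c_0$. Given $\lambda\in[C_1N^{-2},1/\tau]$, take the least $j\ge2$ for which the right side is at most $\lambda$. Then $n\le C(\lambda\tau)^{-a}$, as required.

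\emph{Upper bound in (\ref{bulk}).} Deleting all links between level-$l$ moduli can only lower the eigenvalues. Each modulus $B$ then contributes at most $1+\lambda\tr L_B^+$ eigenvalues in $[0,\lambda]$. By (\ref{kirch}) and Theorem~\ref{res},
\[
\nu(\lambda)\le2^{s-l}\big(1+C\lambda2^{(1+\delta)l}\big).
\]
Choose $0\le l\le s$ with $2^l\asymp\lambda^{-d_s/2}$.

\emph{Lower bound in (\ref{bulk}).} Let $0\le l\le s-2$. A modulus $B$ of level $l+2$ has $\E p_B\le2\alpha$. By (\ref{pocket}) and Jensen's inequality, its first quarter $B_1$ is a pocket with probability at least $c_02^{-3\alpha}$. In that case there is a function equal to $1$ on $B_1$ and to $0$ outside $B_1\cup B_2$, with energy at most $1/(c_0u_l)$.

The functions for different pockets have disjoint supports with no links between them. Any linear combination $\psi$ therefore has energy at most $|\psi|^2/(c_02^lu_l)$. It vanishes on at least half of the nodes, so $|\psi-\bar\psi|^2\ge|\psi|^2/2$. The min--max principle gives
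\[
\nu\big(2^{1-(1+\delta)l}/c_0\big)\ge c\,2^{s-l}.
\]
This proves the claim for $C/\tau\le\lambda\le1$. For $1/\tau\le\lambda\le C/\tau$, use $\nu(\lambda)\ge\nu(1/\tau)\ge c$, which follows from (\ref{tail}).
\end{proof}

\subsection*{From the spectrum to the nonlinear dynamics}

\begin{proof}[Proof of Theorem~\ref{nonlin}]
The largest phase cannot increase and the smallest cannot decrease, so all phases stay in $[-w,w]$. Their mean $\bar\theta$ is conserved. Put $V=|\theta-\bar\theta\mathbf 1|^2$. The identity $1-R^2=N^{-2}\sum_{i,j}[1-\cos(\theta_i-\theta_j)]$ shows that $N\rho_G\asymp\E V$. In this proof, expectations are over the initial phases only.

Let $\sigma^2=w^2/3$. The Poincar\'e inequality on the cube $[-w,w]^N$ has constant $4w^2/\pi^2\le2\sigma^2$. Thus every odd smooth function $F$ of $\theta(0)$ satisfies
\begin{equation}\label{poin}
\E F^2\le2\sigma^2\,\E|\nabla F|^2 .
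\end{equation}
The solution $\theta(t)$ is odd in $\theta(0)$. Its Jacobian $J$ solves $\dot J=-L(t)J$, where $L(t)$ is the Laplacian with weights $W_{ij}\cos(\theta_i-\theta_j)$. We have $\kappa L\le L(t)\le L$. The matrix $J$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, and we write $J_\perp$ for its restriction to $\mathbf 1^\perp$.

\emph{Upper bound in (\ref{comp}).} An $m$-dimensional volume in $\mathbf 1^\perp$, transported by $J$, contracts at a rate equal to the trace of $L(t)$ on the subspace that it spans. By Ky Fan's principle this trace is at least $\kappa(\lambda_2+\dots+\lambda_{m+1})$. So for each $m$, the product of the $m$ largest singular values of $J_\perp$ is at most $\prod_{i=2}^{m+1}e^{-\kappa\lambda_it}$. For decreasing positive sequences, domination of all partial products implies domination of all partial sums \cite{Bhatia}. Applying this to the squares and using (\ref{poin}),
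\begin{equation}\label{EV}
\E V(t)\le2\sigma^2\,\E\tr(J_\perp^{\mathsf T}J_\perp)\le2\sigma^2\sum_{i\ge2}e^{-2\kappa\lambda_it}.
\end{equation}

\emph{Lower bound in (\ref{comp}).} Let $\psi$ be a unit eigenvector of $L$ with eigenvalue $\lambda_i$, $i\ge2$. Then $J(t)^{\mathsf T}\psi=z(t)$, where $z'(r)=-L(t-r)z(r)$ and $z(0)=\psi$. Completing the square,
\[
\frac d{dr}|z-\psi|^2=-2(z-\psi)\cdot L(t-r)z\le\tfrac12\,\psi\cdot L(t-r)\psi\le\tfrac12\lambda_i .
\]
By (\ref{poin}),
\begin{equation}\label{stay}
\E\big(\psi\cdot\theta(t)-\psi\cdot\theta(0)\big)^2\le\sigma^2\lambda_it .
\end{equation}
Since $\E(\psi\cdot\theta(0))^2=\sigma^2$, each mode with $\lambda_it\le1/4$ contributes at least $\sigma^2/4$ to $\E V(t)$.

\emph{Proof of (\ref{late}).} We adapt the Dirichlet-quotient method used for parabolic equations \cite{FS}. Write $\Delta$ for the phase difference along a link. Summing over links, put
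\[
U=\sum(1-\cos\Delta),\qquad I=\sum\Delta\sin\Delta=(\theta-\bar\theta\mathbf 1)\cdot\nabla U .
\]
Almost surely $\theta(0)$ is not constant, and then $U,V>0$ at all times. We have $\dot V=-2I$ and $\dot U=-|\nabla U|^2\le-I^2/V$. Moreover $\Delta\sin\Delta=(1-\cos\Delta)\,\Delta\cot(\Delta/2)$, and for $|\Delta|\le\pi/2$,
\[
1\le2-\Delta^2/4\le\Delta\cot(\Delta/2)\le2 .
\]
Since $\Delta^2\le2V$, it follows that $U\le I\le2U$ and $2U-I\le UV/2$. Therefore
\[
\frac d{dt}\ln\frac UV\le\frac{I(2U-I)}{UV}\le\frac I2=-\frac{\dot V}4 ,
\]
so $(U/V)e^{V/4}$ is nonincreasing.

Let $t_0=1/(256\lambda)$, and let $\psi$ be a unit eigenvector for $\lambda_2$. The fourth moment of $\psi\cdot\theta(0)$ is at most $3\sigma^4$. By the Paley--Zygmund inequality, $|\psi\cdot\theta(0)|\ge\sigma/2$ with probability at least $3/16$. By (\ref{stay}), $\psi\cdot\theta(t_0)$ differs from $\psi\cdot\theta(0)$ by more than $\sigma/4$ with probability at most $1/16$. By (\ref{EV}), $\E V(t_0/2)\le2\sigma^2T/(\kappa t_0)\le C$. Hence, with probability at least $1/16$,
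\[
\sigma^2/16\le V(t_0)\le V(t_0/2)\le C .
\]

The rate $-\dot V/V$ lies between $2U/V$ and $4U/V$. On the event above, $U/V\le C\lambda$ must therefore hold at some time in $[t_0/2,t_0]$. Since $(U/V)e^{V/4}$ is nonincreasing, the same bound holds at all later times, with a larger $C$. Thus $V(t)\ge(\sigma^2/16)e^{-C\lambda t}$ for $t\ge t_0$. This also holds for $t\le t_0$, because $V$ decreases.
\end{proof}

\subsection*{Averaging over networks}

\begin{proof}[Proof of Theorem~\ref{main}]
We use throughout that $N=\tau^{d_s/2}$ and $\beta=a/(1+a)$.

\emph{Upper bound.} The estimate $\nu(\lambda)\le CN\lambda^{d_s/2}$ holds for all $\lambda>0$. It is trivial for $\lambda\ge1$, and for $\lambda\le1/\tau$ it follows from $\nu(\lambda)\le\lambda\E T\le C\lambda\tau$. By (\ref{comp}),
\[
N\rho(t)\le C\int_0^\infty2\kappa t\,e^{-2\kappa\lambda t}\,\nu(\lambda)\,d\lambda\le CNt^{-d_s/2}.
\]
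This suffices for $t\le\tau$, where $\Phi\le2$.

For $t\ge\tau$, use $\lambda_i\ge1/T$ and $e^{-z}\le1/z$ in (\ref{comp}) to get
\begin{equation}\label{single}
N\rho_G(t)\le C\,\frac Tt\,e^{-\kappa t/T}.
\end{equation}
Put $r=(t/\tau)^{1/(1+a)}$, so that $t/(r\tau)=r^a=(t/\tau)^\beta$. By (\ref{kirch}) and (\ref{Ttail}),
\[
\E e^{-2\kappa t/T}\le e^{-2\kappa t/N^2}\big(e^{-\kappa t/(r\tau)}+Ce^{-cr^a}\big)\le Ce^{-c\Phi(t)} .
\]
The Cauchy--Schwarz inequality now gives $N\rho(t)\le C(\tau/t)e^{-c\Phi(t)}$. Finally, $\tau/t\le(\tau/t)^{d_s/2}=Nt^{-d_s/2}$.

\emph{Lower bound.} For $1\le t\le\tau/4$, combine (\ref{comp}) with (\ref{bulk}). For $t\ge\tau/4$, put
\[
\lambda=\max\big\{C_1N^{-2},\ \tau^{-1}(4t/\tau)^{-1/(1+a)}\big\},\qquad r=\frac1{\lambda\tau}\ge1 .
\]
Then $r^a+\lambda t\le C\Phi(t)$. By (\ref{tail}), $\PP(\lambda_2\le\lambda)\ge e^{-Cr^a}$. By (\ref{Ttail}), $\PP(T>K/\lambda)$ is at most half of this lower bound if $K$ is a large enough constant. So the hypotheses of (\ref{late}) hold with probability at least $\frac12e^{-Cr^a}$, and
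\[
\rho(t)\ge\frac cN\,e^{-Cr^a-C\lambda t}\ge c\,t^{-d_s/2}e^{-C\Phi(t)} .\qedhere
\]
\end{proof}

\end{document}
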